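\documentclass[paper,a4paper]{IEEEtran}

\usepackage{amsthm}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}

\sloppy

\title{A Short Proof of the Polarization Theorem for Automorphic-Symmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
When Ar{\i}kan's construction is run over a finite Abelian group, the possible polarization levels are indexed by subgroups. Nasser proved that only characteristic subgroups can occur if the channel is discrete, memoryless and symmetric under the automorphisms of the group. In this paper, we give a short proof of his theorem, with the same constant. We shift the input by a single group element according to a fair coin, and one chain of entropy inequalities then excludes every non-characteristic subgroup. The same coin also proves that the synthetic channels polarize, so the general multilevel polarization theorem no longer has to be quoted.
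\end{abstract}

\section{Introduction}

Ar{\i}kan's polar codes \cite{Arikan} are built from a recursive transformation that drives binary-input channels towards two extremes, the perfect channel and the useless one. The transformation can be defined over any finite Abelian group. For groups of prime order there are still two extremes \cite{SasogluTelAri}. In general there is one for each subgroup, namely the channel that reveals the coset of the input and nothing else \cite{ParkBarg,SahebiPradhan,RajTelA,RajConv}.

Nasser \cite[Theorem 1]{RajAut} showed that automorphic-symmetric channels are closed under the transformation and stay a fixed distance away from the extremes of non-characteristic subgroups. His proof, which is the only one that we know of, obtains the second property in three steps. It transports mutual information along the isomorphism $G/K\rightarrow G/f(K)$ induced by an automorphism $f$. It then shows, by intersecting two subgroups and applying Lagrange's theorem, that no channel is close to two extremes. Finally, it applies this uniqueness result to $K$ and $f(K)$. To conclude that the synthetic channels do polarize to characteristic subgroups, he quotes the multilevel polarization theorem of \cite{RajTelA}.

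In this paper, we follow one element $d$ instead of a subgroup. We toss a coin to decide whether $d$ is added to the input, and we ask how much uncertainty this creates at the receiver. Near the extreme of $K$, the answer is almost none if $d\in K$, and almost one bit if $d\notin K$. By symmetry the answer is the same for $d$ and $f(d)$, so $f$ must preserve $K$. This argument needs no second subgroup, no isomorphism of quotients and no uniqueness result.

Several ideas come from earlier work. Channel parameters indexed by an input difference $d$ appear in \cite{SasogluTelAri,ParkBarg,SahebiPradhan} as Bhattacharyya parameters, and the last two papers use them to identify the polarization level. Our quantity is an entropic counterpart of these parameters. Our proof of convergence follows the usual plan of studying channels whose capacity barely changes in one step. This plan is carried out in \cite{RajTelA} through estimates on posterior distributions, and in \cite{RajConv} through weak-$\ast$ compactness. We instead threshold a divergence and apply Markov's inequality, as Green, Manners and Tao do for a related problem \cite[Lemma 3.1]{GMT}, and we use an inequality of Kaimanovich and Vershik \cite{KV}, whose one-line proof is included.

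Section \ref{sec2} fixes the terminology. Section \ref{sec3} contains the entire proof of Nasser's theorem. Section \ref{sec4}, which is not needed for that theorem, replaces the appeal to \cite{RajTelA}. We assume only the basic properties of entropy, including the data processing inequality and Fano's inequality.

\section{Preliminaries}
\label{sec2}

Let $(G,+)$ be an Abelian group of finite order $q$. All channels have input alphabet $G$ and a finite output alphabet. The \emph{pair} of a channel $W:G\longrightarrow\mathcal{Y}$ is $(X,Y)$, where $X$ is a uniform input and $Y$ is the resulting output. We set $I(W)=I(X;Y)$. The letter $H$ is reserved for entropy, and $X\bmod K$ is the coset $X+K$ of a subgroup $K$.

If $(X_1,Y_1)$ and $(X_2,Y_2)$ are independent copies of $(X,Y)$, then $W^-$ and $W^+$ are the channels whose pairs are, respectively,
\begin{equation}
\label{eqPairs}
\big(X_1-X_2,(Y_1,Y_2)\big),\quad\big(X_2,(Y_1,Y_2,X_1-X_2)\big).
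\end{equation}
For $s\in\{-,+\}^n$, the synthetic channel $W^s$ is obtained by applying the signs of $s$ in order.

The definitions below are those of \cite{RajAut}.

\begin{definition}
A subgroup $K$ \emph{$\delta$-determines} $W$ if both $I(X;Y)$ and $I(X\bmod K;Y)$ differ from $\log|G/K|$ by less than $\delta$. As $X$ is uniform, this is the same as
\begin{equation}
\label{eqDet}
\big|H(X|Y)-\log|K|\big|<\delta,\quad H(X\bmod K|Y)<\delta.
\end{equation}
\end{definition}

\begin{definition}
Given a set $\mathcal{H}$ of subgroups, a family of channels is \emph{$\mathcal{H}$-polarizing} if:
\begin{itemize}
\item It is closed under $W\mapsto W^-$ and $W\mapsto W^+$.
\item For some $\delta_0>0$, none of its members is $\delta_0$-determined by a subgroup outside $\mathcal{H}$.
\end{itemize}
A channel $W$ \emph{$\mathcal{H}$-polarizes} if, for each $\delta>0$, the fraction of $s\in\{-,+\}^n$ for which some member of $\mathcal{H}$ $\delta$-determines $W^s$ tends to $1$ as $n\to\infty$.
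\end{definition}

A subgroup is \emph{characteristic} if every automorphism of $G$ maps it onto itself. We write $\mathcal{H}_{ch}(G)$ for the set of these subgroups.

\section{Automorphic-Symmetric Channels}
\label{sec3}

\begin{definition}
We call $W:G\longrightarrow\mathcal{Y}$ \emph{automorphic-symmetric} if to each automorphism $f$ of $G$ there corresponds a permutation $\pi_f$ of $\mathcal{Y}$ with $W(\pi_f(y)|f(x))=W(y|x)$ for all $x,y$. Equivalently, $(f(X),\pi_f(Y))$ has the same distribution as $(X,Y)$.
\end{definition}

The first lemma uses the same relabeling of outputs as \cite{RajAut}.

\begin{lemma}
\label{lemClosed}
The transformations $W\mapsto W^-$ and $W\mapsto W^+$ preserve automorphic symmetry.
\end{lemma}
\begin{proof}
Replace each $(X_i,Y_i)$ in \eqref{eqPairs} by $(f(X_i),\pi_f(Y_i))$. This changes the distribution of neither pair. Since $f(X_1)-f(X_2)=f(X_1-X_2)$, its effect on each pair is to apply $f$ to the input and a permutation to the output.
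\end{proof}

Now let $B$ be uniform in $\{0,1\}$ and independent of $(X,Y)$. For $d\in G$, the random variable $X+Bd$ equals $X$ or $X+d$ according to the coin $B$. If $W$ is automorphic-symmetric and $f$ is an automorphism, the same replacement gives
\begin{equation}
\label{eqInv}
\begin{aligned}
H(X+Bf(d)|Y)&=H\big(f(X+Bd)\big|\pi_f(Y)\big)\\
&=H(X+Bd|Y).
\end{aligned}
\end{equation}

\begin{lemma}
\label{lemCoin}
If an automorphic-symmetric channel is $\delta$-determined by a non-characteristic subgroup $K$, then $\delta>\frac13\log2$.
\end{lemma}
\begin{proof}
Since $K$ is finite and not characteristic, there are $d\in K$ and an automorphism $f$ with $f(d)\notin K$. We have
\begin{align*}
\log|K|&+\log 2-\delta\\
&<H(X|Y)+\log2=H(X,B|Y)\\
&\stackrel{(a)}{\leq}H(X+Bf(d)|Y)+H(X\bmod K|Y)\\
&\stackrel{(b)}{=}H(X+Bd|Y)+H(X\bmod K|Y)\\
&\stackrel{(c)}{\leq}\log|K|+2H(X\bmod K|Y)\\
&<\log|K|+2\delta.
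\end{align*}
The two strict inequalities come from \eqref{eqDet}. For (a), note that $X+Bf(d)$ lies in the coset $X\bmod K$ exactly when $B=0$, so these two variables reveal $B$, and then $X$. Step (b) is \eqref{eqInv}. For (c), note that $X+Bd$ always lies in the coset $X\bmod K$, which has $|K|$ elements. Comparing the two ends, we get $\log2<3\delta$.
\end{proof}

\begin{theorem}[Nasser \cite{RajAut}]
\label{theMain}
For every finite Abelian group $G$, the family of automorphic-symmetric channels is $\mathcal{H}_{ch}(G)$-polarizing, with $\delta_0=\frac13\log2$.
\end{theorem}
\begin{proof}
Lemmas \ref{lemClosed} and \ref{lemCoin} are the two required conditions.
\end{proof}

The next example shows that no larger constant works for all groups.

\begin{example}
In $G=\mathbb{Z}_4\times\mathbb{Z}_2$, the elements of order two outside $2G$ are $(0,1)$ and $(2,1)$. Every automorphism therefore permutes the subgroups $K_1,K_2$ that they generate, and $(a,b)\mapsto(a+2b,b)$ exchanges them. On input $x$, let $W$ output the set $x+L$, where $L$ is drawn uniformly from $\{0\},K_1,K_2$. This channel is automorphic-symmetric, with $\pi_f(A)=f(A)$. It has $H(X|Y)=\frac23\log2$ and $H(X\bmod K_1|Y)=\frac13\log2$. Hence the non-characteristic subgroup $K_1$ $\delta$-determines it for every $\delta>\frac13\log2$.
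\end{example}

\section{Polarization to Characteristic Subgroups}
\label{sec4}

Theorem \ref{theMain} excludes the non-characteristic levels. We now show that the synthetic channels approach the remaining ones. The subgroup will be generated by the elements $d$ for which the coin creates little uncertainty, so it will be characteristic by construction. No symmetry is assumed until Theorem \ref{thePol}.

For a $G$-valued random variable $N$ independent of $(X,Y)$, define
$$\Delta(N)=H(X+N|Y)-H(X|Y)=I(N;X+N|Y),$$
and let $J(d)=\Delta(Bd)$ for $d\in G$. The quantity $\Delta(N)$ is nonnegative, and it is concave in the distribution of $N$ because entropy is concave. It is also subadditive \cite{KV}: If $N$, $N'$ and $(X,Y)$ are independent, data processing gives
\begin{align*}
\Delta(N+N')-\Delta(N)&=I(N';X+N'+N|Y)\\
&\leq I(N';X+N'|Y)=\Delta(N').
\end{align*}

For $\tau>0$, let $K_\tau$ be the subgroup generated by
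$$S_\tau=\{d\in G:\;J(d)\leq\tau\}.$$

\begin{lemma}
\label{lemInside}
If $U$ is uniform in $K_\tau$ and independent of $(X,Y)$, then $\Delta(U)\leq q^22^{q^2}\tau$.
\end{lemma}
\begin{proof}
Let $d_1,\ldots,d_m$ be a list in which each element of $S_\tau$ appears $q$ times, so that $m\leq q^2$. Put $N=\sum_iB_id_i$, where the $B_i$ are fresh independent fair coins. Every element of $K_\tau$ is the sum of a sublist, so $N$ takes it with probability at least $2^{-m}$. Thus the distribution of $N$ is a mixture in which that of $U$ has weight $2^{-m}$, and
$$2^{-m}\Delta(U)\stackrel{(a)}{\leq}\Delta(N)\stackrel{(b)}{\leq}\sum_{i=1}^mJ(d_i)\leq m\tau,$$
where (a) uses concavity and nonnegativity, and (b) uses subadditivity.
\end{proof}

\begin{lemma}
\label{lemOutside}
Let $X'$ be such that $X$ and $X'$ are independent and identically distributed given $Y$. Then $D=X-X'$ satisfies
$$\mathbb{E}[J(D)]=\sum_{d\in G}\mathbb{P}(D=d)J(d)\leq I(W)-I(W^-).$$
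\end{lemma}
\begin{proof}
Take $(X,X',Y)$, the coin $B$ and a copy $(X_1,Y_1)$ of $(X,Y)$ to be independent. The variable $X-BD$ equals $X$ or $X'$ according to the coin. Hence $(X-BD,Y)$ is a copy of $(X,Y)$ that is independent of $(X_1,Y_1)$, and by \eqref{eqPairs},
\begin{align*}
\log q-I(W^-)&=H(X_1-X+BD|Y_1,Y)\\
&\geq H(X_1-X+BD|Y_1,Y,X,X')\\
&\stackrel{(a)}{=}\sum_{d\in G}\mathbb{P}(D=d)H(X_1+Bd|Y_1)\\
&=\log q-I(W)+\mathbb{E}[J(D)].
\end{align*}
In (a) we removed the known shift $-X$ and used the independence of $(X_1,Y_1,B)$ from $(X,X',Y)$.
\end{proof}

\begin{proposition}
\label{propStable}
For each $\delta>0$ there are $\tau,\epsilon>0$, depending only on $q$ and $\delta$, such that every channel with $I(W)-I(W^-)<\epsilon$ is $\delta$-determined by its subgroup $K_\tau$.
\end{proposition}
\begin{proof}
Choose $\tau>0$ with $q^22^{q^2}\tau<\delta$. Choose $0<\eta\leq\frac12$ with $h(\eta)+\eta\log q<\delta$, where $h$ is the binary entropy function, and let $\epsilon=\eta\tau$. By Lemma \ref{lemOutside} and Markov's inequality,
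$$\mathbb{P}(D\notin K_\tau)\leq\mathbb{P}(J(D)>\tau)\leq\eta.$$
So $X'\bmod K_\tau$, which is a randomized guess made from $Y$ alone, differs from $X\bmod K_\tau$ with probability at most $\eta$. Fano's inequality gives $H(X\bmod K_\tau|Y)<\delta$.

With $U$ as in Lemma \ref{lemInside}, we have $H(X+U|Y)=H(X\bmod K_\tau|Y)+\log|K_\tau|$. Therefore
$$H(X|Y)-\log|K_\tau|=H(X\bmod K_\tau|Y)-\Delta(U).$$
Both terms on the right belong to $[0,\delta)$, so \eqref{eqDet} holds.
\end{proof}

\begin{theorem}[Nasser \cite{RajAut}]
\label{thePol}
Every automorphic-symmetric channel $\mathcal{H}_{ch}(G)$-polarizes.
\end{theorem}
\begin{proof}
Fix $\delta>0$ and take $\tau,\epsilon$ from Proposition \ref{propStable}. We use the second-moment form of Ar{\i}kan's martingale argument \cite{Arikan}. The chain rule applied to \eqref{eqPairs} gives $I(V^-)+I(V^+)=2I(V)$ for every channel $V$. Hence $a_n=2^{-n}\sum_{s\in\{-,+\}^n}I(W^s)^2$ satisfies
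$$a_{n+1}-a_n=\frac{1}{2^n}\sum_{s\in\{-,+\}^n}\big(I(W^s)-I((W^s)^-)\big)^2.$$
The sequence $(a_n)$ is nondecreasing and bounded by $(\log q)^2$, so its increments tend to $0$. The fraction of $s$ with $I(W^s)-I((W^s)^-)\geq\epsilon$ is at most $(a_{n+1}-a_n)/\epsilon^2$, and so it tends to $0$ as well.

For every other $s$, the channel $W^s$ is $\delta$-determined by its subgroup $K_\tau$. By Lemma \ref{lemClosed} and \eqref{eqInv}, the function $J$ of $W^s$ satisfies $J\circ f=J$ for every automorphism $f$. Thus $f(S_\tau)=S_\tau$, and $K_\tau$ is characteristic.
\end{proof}

\begin{corollary}
If $\{0\}$ and $G$ are the only characteristic subgroups, as for $G=\mathbb{F}_p^r$ with $p$ prime, then every automorphic-symmetric channel $\{\{0\},G\}$-polarizes. That is, only the perfect and the useless levels occur.
\end{corollary}
\begin{proof}
This is Theorem \ref{thePol} with $\mathcal{H}_{ch}(G)=\{\{0\},G\}$.
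\end{proof}

\section{Discussion}

Symmetry enters Section \ref{sec4} only in the last two sentences of the proof of Theorem \ref{thePol}. Without them, the section proves the known multilevel polarization theorem for all discrete memoryless channels over a finite Abelian group. The constant in Lemma \ref{lemInside} was chosen for brevity, and we make no claim about the speed of polarization.

Every subgroup of a cyclic group is characteristic, so Theorem \ref{theMain} excludes no level over $\mathbb{Z}_q$. In particular, we do not address the question raised in \cite{RajAut} of whether $q$-symmetric channels over $\mathbb{Z}_q$ have only two levels when $q$ is composite.

\end{document}
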